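# Length of the Iterates of Descent Methods for Analytic and Gevrey Cost Functions

Claude

*Autonomous unpublished manuscript*

**Abstract**

Absil, Mahony and Andrews showed that bounded iterates satisfying their strong descent conditions converge when the cost function is analytic. We ask how far such iterates can travel in a compact set before the gradient norm falls below $\epsilon$. For the gradient flow of an analytic cost this distance is bounded independently of $\epsilon$. For the iterates we show that, on a compact subanalytic set, its supremum is $(\Gamma+o(1))\log\log(1/\epsilon)$ with an explicit constant $\Gamma$. It is bounded if and only if no level of the cost contains two critical points that fail to be local minimizers on that set. We then determine the worst case over a bounded Gevrey class of order $s\ge1$ on a cube of fixed dimension $n$. It has order $\log^{sn}(1/\epsilon)\log\log(1/\epsilon)$ for the iterates, against $\log^{s(n-1)}(1/\epsilon)$ for descent curves ($n\ge2$). The excess comes from very long steps, which the Armijo and weak Wolfe conditions permit.

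**Key words.** descent methods, strong descent conditions, path length, Łojasiewicz gradient inequality, Gevrey classes, near-critical values, line-search, trust-region, Mexican Hat

## 1 Introduction

Convergence proofs for analytic cost functions usually work by bounding a length. Łojasiewicz [Loj84] did this for gradient flows, and his argument extends to curves that satisfy the angle condition

$$\langle\nabla\phi(x(t)),\dot x(t)\rangle\le-\delta\|\nabla\phi(x(t))\|\,\|\dot x(t)\|. \tag{1}$$

Absil, Mahony and Andrews [AMA05] identified a discrete counterpart of (1), the *primary descent condition*

$$\phi(x_k)-\phi(x_{k+1})\ge\sigma\|\nabla\phi(x_k)\|\,\|x_{k+1}-x_k\|. \tag{2}$$

Together with a condition that only matters at critical points, it forms their *strong descent conditions*. They proved that a bounded strong descent sequence of an analytic cost has finite length. They also gave a smooth "Mexican Hat" on which both a curve and a sequence wind forever.

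In continuous time the length is bounded uniformly over all trajectories in a compact set [Kur98, Theorem 2]; see [DIL15] for nonsmooth costs. For polynomials of degree $d$ on the unit ball of $\mathbb R^n$, D'Acunto and Kurdyka [DK21] obtained the bound $O(d^{n-1})$. In discrete time, Bolte *et al.* [BDLM10] related the lengths of gradient curves and gradient sequences for convex costs. Josz [Jos23] proved a uniform bound for the gradient method with small steps on a definable cost whose gradient is locally Lipschitz and whose trajectories are bounded. He remarks that [AMA05] provides no such uniformity.

In this paper we ask how long a strong descent sequence can be. Fix $\sigma>0$, $\delta\in(0,1]$ and a compact set $K\subset\mathbb R^n$. An *$\epsilon$-run* is a sequence $x_0,\dots,x_N$ in $K$ that satisfies (2) and $\|\nabla\phi(x_k)\|\ge\epsilon$ for $k<N$. Let $\Lambda(\phi,\epsilon)$ be the supremum of $\sum_k\|x_{k+1}-x_k\|$ over all $\epsilon$-runs. Let $\Lambda_{\rm c}(\phi,\epsilon)$ be the supremum of the lengths of $C^1$ curves in $K$ that satisfy (1) and $\|\nabla\phi\|\ge\epsilon$. We write $L=\log(1/\epsilon)$ throughout.

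The main contribution is the last column of the following table. The first row concerns a compact subanalytic set, and the second a cube of fixed dimension.

| | curves, $\Lambda_{\rm c}$ | iterates, $\Lambda$ |
|---|---|---|
| one analytic cost | bounded (classical) | $(\Gamma+o(1))\log L$ |
| worst case in a bounded Gevrey class of order $s\ge1$ | order $L^{s(n-1)}$, for $n\ge2$ | order $L^{sn}\log L$ |

The constant $\Gamma$ does not depend on $\sigma$. It is computed from distances between critical points on a common level and from their Łojasiewicz exponents. Gevrey classes lie between the two cases treated in [AMA05]: order $1$ is analytic, while the flat factor $e^{-1/t}$ from which Mexican Hats are built has order $2$. The second row therefore limits how fast the iterates can wander on such a function.

The Gevrey upper bounds follow Yomdin's strategy of approximating the cost by a polynomial and covering its near-critical values [Yom83, YC04]. For curves, it suffices to combine this with the method of [DK21]. For iterates, adding up the usual covering bounds over all sizes of the gradient gives only $L^{sn+1}$. We obtain the true order by passing to $\mathbb C^n$ and sharing the length of each step among the complex critical points of the polynomial.

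Section 2 treats curves. Section 3 contains the two main theorems and their consequences, Section 4 applies them to line-search and trust-region methods, and Section 5 concludes.

## 2 Length of gradient descent flows

Let $Q=[-1,1]^n$. Fix $s\ge1$ and $\rho>0$, and let $\mathcal G$ be the class of smooth functions such that

$$|\partial^\alpha\phi|\le\rho^{|\alpha|}(|\alpha|!)^s\quad\text{on }Q,\text{ for all multi-indices }\alpha .$$

Whenever $\mathcal G$ is used, $K=Q$. The letters $c,C$ denote positive constants that depend only on fixed parameters such as $n,s,\rho,\sigma,\delta$. The notation $a\asymp b$ means $cb\le a\le Cb$, and $\epsilon$ is always sufficiently small in terms of the same parameters.

The first lemma is classical polynomial approximation [BG71], with an added term that confines the complex critical points.

**Lemma 2.1** *For each $\phi\in\mathcal G$ there is a real polynomial $P$ of degree $D\asymp L^s$ such that*

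*(i) $|\phi-P|\le\epsilon^2$ and $\|\nabla\phi-\nabla P\|\le\epsilon^2$ on $Q$;*

*(ii) $\|\nabla P(z)\|\ge\|z\|_\infty$ for all $z\in\mathbb C^n$ with $\|z\|_\infty\ge8$, and $\nabla P$ has $(D-1)^n$ complex zeros counted with multiplicity.*

*Proof.* Gevrey bounds are preserved by composition with analytic maps [Rod93], so the periodic function $\phi(\cos\theta_1,\dots,\cos\theta_n)$ satisfies uniform bounds of order $s$. Integration by parts shows that the coefficients of the Chebyshev expansion $\phi=\sum_\nu a_\nu\prod_iT_{\nu_i}$ satisfy $|a_\nu|\le C\exp(-c|\nu|^{1/s})$.

Let $P_0$ be the sum over $|\nu|\le d=\lceil C_1L^s\rceil$, and set

$$P(z)=P_0(z)+\sum_{i=1}^n(z_i/2)^D,\qquad D=3d+2.$$

Since $|T_j|\le1$ and $|T_j'|\le j^2$ on $[-1,1]$, part (i) holds if $C_1$ is large.

For complex $t$, the three-term recurrences give $|T_j(t)|\le(1+2|t|)^j$ and $|T_j'(t)|\le j(1+2|t|)^j$. If $|z_i|=\|z\|_\infty=M\ge8$, then $3M\le(M/2)^3$, and hence

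$$|\partial_iP(z)|\ge\tfrac D2(M/2)^{D-1}-C(3M)^d\ge(M/2)^{3d}(DM/4-C)\ge M.$$

The leading forms of the $\partial_iP$ are nonzero multiples of $z_i^{D-1}$, so Bézout's theorem gives the number of zeros. □

The next lemma adapts the talweg argument of [DK21]. We use Milnor's bound [Mil64]: a subset of $\mathbb R^p$ defined by polynomial equations of degree at most $e$, or by one nonstrict inequality of degree at most $e$, has at most $C_pe^p$ connected components.

**Lemma 2.2** *With $\phi$ and $P$ as above, there is a function $\psi:\mathbb R\to[0,\infty]$ such that*

*(i) $\psi(P(x))\le2\|\nabla\phi(x)\|$ whenever $x\in Q$ and $\|\nabla\phi(x)\|\ge\epsilon$;*

*(ii) $\int_{\{\psi\le1\}}d\tau/\psi(\tau)\le CD^{n-1}$;*

*(iii) each set $\{\psi\le\gamma\}$, $0<\gamma\le1$, is a union of at most $CD^n$ intervals.*

*Proof.* By Sard's theorem, choose $b$ with $\|b\|\le\epsilon^2/(8\sqrt n)$ such that $-b$ is a regular value of $(x,\lambda)\mapsto\nabla(\|\nabla P\|^2)(x)-\lambda\nabla P(x)$. Put

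$$G(x)=\|\nabla P(x)\|^2+\langle b,x\rangle+\epsilon^2 .$$

For $\|x\|_\infty\le8$ we have $\|\nabla P\|^2\le G\le\|\nabla P\|^2+2\epsilon^2$. Outside that cube $G>1$, and $G$ is coercive. Define $\psi(\tau)=\min\{G(x)^{1/2}:P(x)=\tau\}$, with $\min\emptyset=\infty$. Part (i) follows from Lemma 2.1(i). Part (iii) follows from Milnor's bound, because $\{\psi\le\gamma\}=P(\{G\le\gamma^2\})$.

For $\psi(\tau)\le1$, choose a minimizer $\zeta(\tau)$ semialgebraically. The map $\zeta$ is injective and piecewise $C^1$, with values in $[-8,8]^n$. Except at finitely many $\tau$, it lies in the set $\Theta$ where $\nabla P\ne0$ and $\nabla G$ is a multiple of $\nabla P$.

By the choice of $b$, $\dim\Theta\le1$. So all but finitely many hyperplanes parallel to a given coordinate hyperplane meet $\Theta$ in a finite set. Each point of this set is an isolated common zero, within the hyperplane, of the $2\times2$ minors of $(\nabla G,\nabla P)$. There are therefore at most $CD^{n-1}$ such points. Integrating this count shows that every coordinate of $\zeta$ has variation at most $CD^{n-1}$.

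Finally, $1=\langle\nabla P(\zeta),\zeta'\rangle\le\psi\|\zeta'\|$ almost everywhere, which gives (ii). □

Our examples oscillate at the frequency $J=\lfloor c_0L^s\rfloor$, where $c_0$ is so small that $\exp(s(4\pi J/\rho)^{1/s})\le\epsilon^{-1/8}$. If $|\partial^\alpha\Phi|\le C(4\pi J)^{|\alpha|}$ on $2Q$ for all $\alpha$, and $0<A\le\epsilon^{1/4}$, then the inequality $t^k\le k!\,e^t$ yields

$$|\partial^\alpha(A\Phi)|\le C\epsilon^{1/8}\rho^{|\alpha|}(|\alpha|!)^s\quad\text{on }2Q. \tag{3}$$

In particular, $A\Phi\in\mathcal G$.

**Theorem 2.3** *If $n\ge2$, then $\sup_{\phi\in\mathcal G}\Lambda_{\rm c}(\phi,\epsilon)\asymp L^{s(n-1)}$. The lower bound is attained by gradient flows.*

*Proof.* Along an admissible curve, (1) and Lemma 2.1(i) give

$$-\frac{d}{dt}P(x(t))\ge\frac\delta2\|\nabla\phi(x(t))\|\|\dot x\|\ge\frac\delta4\psi(P(x(t)))\|\dot x\|.$$

The length is thus at most $\frac4\delta\int_{P(Q)}d\tau/\psi\le CD^{n-1}$.

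For the lower bound we use a variant of Nesterov's Chebyshev–Rosenbrock function (see [GO12]):

$$\phi=A\Phi,\qquad\Phi(\xi)=\frac{\xi_1}{100}+\sum_{i=1}^{n-1}\Big(\xi_{i+1}-\frac12\sin J\xi_i\Big)^2,\qquad A=100\,\epsilon J^{n-1}. \tag{4}$$

By (3), $\phi\in\mathcal G$. Define a vector $V$ by $V_1=1$ and $V_{i+1}=\frac J2V_i\cos J\xi_i$. Then $\langle\nabla\Phi,V\rangle=1/100$ and $\|V\|\le J^{n-1}$, so $\|\nabla\phi\|\ge\epsilon$ everywhere.

Start at the point where $\xi_1=1/2$ and all the squares vanish. Consider any continuous path from this point along which $\Phi$ does not increase and $\xi_1\ge-1$. On it, $\xi_1\le1/2$ and $|\xi_{i+1}-\frac12\sin J\xi_i|<1/8$, so the path stays in $Q$.

Each time $\xi_i$ crosses $[-1/4,1/4]$, the number $J\xi_i$ passes at least $J/(2\pi)-1$ consecutive extrema of the sine. Hence $\xi_{i+1}$ crosses the same interval at least $J/8$ times. If the path reaches $\xi_1=-1/2$, its length is therefore at least $\frac12(J/8)^{n-1}$. The gradient flow does reach $\xi_1=-1/2$, since it decreases $\phi$ at a rate of at least $\epsilon^2$. □

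## 3 Length of descent iterations

Given a sequence, we write

$$\tau_k=\phi(x_k),\qquad g_k=\|\nabla\phi(x_k)\|,\qquad \ell_k=\|x_{k+1}-x_k\|.$$

Condition (2) evaluates the gradient only at the start of a step. An iterate close to a critical point may therefore make a long jump for a very small decrease in cost. If it lands close to another critical point, it may do so again.

### 3.1 Main result for an analytic cost

Let $\phi$ be analytic on a neighbourhood of a compact subanalytic set $K$, such as a ball or a compact sublevel set. We use three standard facts [BM88].

**(F1)** The cost has finitely many critical values on $K$. There are $\mu_0\in(0,1)$ and $\bar t>0$ such that, for each critical value $v$, we have $\|\nabla\phi\|\ge|\phi-v|^{\mu_0}$ on $K\cap\{|\phi-v|\le\bar t\}$. This is the Łojasiewicz gradient inequality combined with compactness.

**(F2)** Every point in the closure of a subanalytic set is the end point of an analytic arc that otherwise lies in the set.

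**(F3)** If $f,h$ are continuous subanalytic functions on a compact subanalytic set and $h$ vanishes wherever $f$ does, then $|h|^\nu\le C|f|$ for some $\nu,C>0$.

Let $S_v$ be the compact set of critical points in $K$ that have value $v$ and are not local minimizers of $\phi|_K$. For $y\in S_v$, define the one-sided Łojasiewicz exponent

$$\mu(y)=\limsup_{x\to y,\ x\in K,\ \phi(x)<v}\ \frac{\log\|\nabla\phi(x)\|}{\log(v-\phi(x))}.$$

By (F1), $\mu(y)\le\mu_0$. Evaluating along an arc provided by (F2) shows that $\mu(y)>0$. Put $w(y)=\log(1/\mu(y))$ and

$$\Gamma_v=\sup_{y,y'\in S_v}\frac{2\|y-y'\|}{w(y)+w(y')},\qquad\Gamma=\sum_v\Gamma_v,$$

with $\Gamma_v=0$ if $S_v$ is empty. When all critical points in $K$ are interior and nondegenerate, $\mu\equiv1/2$ and $\Gamma_v=\operatorname{diam}(S_v)/\log2$.

**Theorem 3.1 (analytic cost)** *Let $\phi$ be analytic on a neighbourhood of a compact subanalytic set $K$. For every $\sigma>0$,*

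$$\Lambda(\phi,\epsilon)=(\Gamma+o(1))\log\log(1/\epsilon)\qquad\text{as }\epsilon\to0.$$

*Moreover, $\Lambda(\phi,\epsilon)$ is bounded if and only if $\Gamma=0$, that is, if and only if every $S_v$ has at most one point.*

*Proof. Upper bound.* Put $w_0=\log(1/\mu_0)$ and fix $0<\eta<\min(1/4,w_0/6)$. In this proof $C$ may depend on $\phi,K,\sigma,\eta$, but not on $\epsilon$ or on the run. We discard null steps. We take $\bar t<1/e$ so small that the intervals $[v-\bar t,v+\bar t]$ are disjoint, and shrink it further below.

Steps that start with a value outside these intervals have total length at most $C$, because the gradient is bounded below there. Steps with both values in $[v,v+\bar t]$ satisfy

$$\sigma\ell_k\le\int_{\tau_{k+1}-v}^{\tau_k-v}t^{-\mu_0}\,dt,$$

as in [AMA05], so they too have total length at most $C$. At most one step leaves each of $[v,v+\bar t]$ and $[v-\bar t,v)$. It remains to treat the steps with both values in $[v-\bar t,v)$. For these, the depths $t_k=v-\tau_k$ increase.

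Call such a step *long* if $t_{k+1}>2t_k$ and $\ell_k>t_{k+1}^\eta$, and *short* otherwise. If $t_{k+1}\le2t_k$, then $\sigma\ell_k\le2\int_{t_k}^{t_{k+1}}t^{-\mu_0}dt$. Along the remaining short steps the numbers $t_{k+1}$ at least double, and $\ell_k\le t_{k+1}^\eta$. Hence the short steps have total length at most $C$.

For a long step, (2) gives $\sigma g_k\le t_{k+1}^{1-\eta}$. If $\bar t$ is small, then

$$g_k\le t_{k+1}^{\exp(-2\eta)}. \tag{5}$$

Cover $S_v$ by finitely many open balls, with centres $y\in S_v$ and radii at most $\eta$, in which

$$\|\nabla\phi\|\ge(v-\phi)^{\mu(y)\exp(\eta)}\quad\text{on }K\cap\{\phi<v\}.$$

By compactness, the gradient is bounded away from zero on the part of $K\cap\{v-\bar t\le\phi<v\}$ outside these balls. So for small $\bar t$, (5) forces every long step to start in one of them. If that ball has centre $y$, the last two inequalities give

$$\log\log(1/t_k)-\log\log(1/t_{k+1})\ge w(y)-3\eta. \tag{6}$$

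Let $k_1<\dots<k_p$ be the long steps and $y_1,\dots,y_p$ the corresponding centres. By (5), $t_{k_1+1}\ge\epsilon^2$. Summing (6) gives

$$\sum_{i=2}^p(w(y_i)-3\eta)\le\log(2L),\qquad\text{and so}\qquad p\le1+2\log(2L)/w_0.$$

For $i<p$, the length $\ell_{k_i}$ is at most $\|y_i-y_{i+1}\|+2\eta$ plus the length of the short steps between $k_i$ and $k_{i+1}$. Since $\|y_i-y_{i+1}\|\le\frac12\Gamma_v(w(y_i)+w(y_{i+1}))$, we obtain

$$\sum_i\ell_{k_i}\le\Gamma_v\sum_{i=2}^pw(y_i)+2\eta p+C\le\Gamma_v\log(2L)+(3\Gamma_v+2)\eta p+C.$$

Summing over $v$, letting $\epsilon\to0$ and then $\eta\to0$, gives $\limsup\Lambda/\log L\le\Gamma$.

*Boundedness.* If $S_v$ is empty there are no long steps. Suppose $S_v=\{y\}$. Apply (F3) to $\|\nabla\phi(x)\|$ and $\|x-y\|$ on the closure of $K\cap\{v-\bar t\le\phi<v\}$. With (5), this gives

$$\|x_{k_i}-y\|\le Ct_{k_i+1}^{1/(2\nu)}.$$

The depths $t_{k_i+1}$ at least double with $i$, so these distances have a bounded sum. They may replace the term $2\eta$ in the estimate of $\ell_{k_i}$, and so $\sum_i\ell_{k_i}\le C$.

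*Lower bound.* Let $y_0,y_1\in S_v$ be distinct. Choose rationals $0<b_j<a_j<\mu(y_j)$ for $j=0,1$. The subanalytic set

$$\{x\in K:\ \phi(x)<v,\ \|\nabla\phi(x)\|<(v-\phi(x))^{a_j}\}$$

has $y_j$ in its closure. By (F2), for all small $t>0$ it contains a point $X_j(t)$ of value $v-t$, and $X_j(t)\to y_j$ as $t\to0$.

Fix $t_*\le\bar t$ so small that, for $t\le t_*$,

$$\|X_j(t)-y_j\|\le\eta,\qquad t^{b_j}-t\ge\sigma t^{a_j}\operatorname{diam}K.$$

Then the step from $X_j(t)$ to $X_{1-j}(t^{b_j})$ satisfies (2) whenever $t^{b_j}\le t_*$. Start at $X_0(\epsilon)$ and take such steps as long as possible. By (F1), every gradient norm is at least $\epsilon$. There are at least $2\log L/\log(1/(b_0b_1))-O(1)$ steps, each of length at least $\|y_0-y_1\|-2\eta$.

Concatenate these runs in decreasing order of $v$. A connecting step lowers the cost by a fixed amount and starts where the gradient is small, so it satisfies (2) if $t_*$ is small. Letting $\eta\to0$ and $b_j\to\mu(y_j)$, and optimizing over the pairs, gives $\liminf\Lambda/\log L\ge\Gamma$. □

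### 3.2 Main result for a Gevrey class

Let $P$ be given by Lemma 2.1. The map $F=\nabla P:\mathbb C^n\to\mathbb C^n$ is proper and has $m=(D-1)^n$ zeros. For $0<\gamma\le1$, a *cell of level $\gamma$* is a connected component $U$ of $\{z:\|F(z)\|<\gamma\}$. Its diameter $r(U)$ is at most $R=16\sqrt n$.

We use the basic properties of proper holomorphic maps [Rud80, Chapter 15]. The restriction of $F$ to $U$ is an open branched covering of the ball $\{\|w\|<\gamma\}$. Its degree $m(U)\ge1$ is the number of zeros in $U$, counted with multiplicity. Symmetric polynomials in the points of a fibre are holomorphic on the ball.

Part (ii) of the next lemma combines the classical Hölder estimate for the roots of a finite map with Pólya's projection argument for lemniscates [Pol28]. What matters here is that its constant is absolute and its exponent involves only the degree of the cell.

**Lemma 3.2** *Let $U$ be a cell of level $\gamma$.*

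*(i) For each $z\in U$ there is a zero $\omega\in U$ of $F$ with $|P(z)-P(\omega)|\le\gamma\,r(U)$. Moreover, $\operatorname{diam}P(U)\le2m(U)\gamma\,r(U)$.*

*(ii) If $U'\subset U$ is a cell of level $\gamma'\le\gamma$, then $r(U')\le4\,r(U)(\gamma'/\gamma)^{1/m(U)}$.*

*Proof.* (i) There are finitely many zeros, so it suffices to treat a dense set of points $z$. Put $w=F(z)$. The critical values of $F$ lie in an algebraic hypersurface, and a generic complex line through the origin meets it in a finite set. Since $F$ is open, we may thus assume that $tw$ is a regular value for all $t\in(0,1]$.

Lift this segment to a smooth path $z(t)$ in $U$ with $z(1)=z$. As $t\to0$, its limit set is connected and consists of zeros, so the path tends to a zero $\omega\in U$. Using the bilinear product, set

$$h(t)=P(z(t))-t\,w\cdot(z(t)-z).$$

Then $h'(t)=-w\cdot(z(t)-z)$, $h(1)=P(z)$ and $h(0+)=P(\omega)$. This proves the first claim. The second follows because the connected set $P(U)$ is covered by $m(U)$ discs of radius $\gamma r(U)$.

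(ii) Write $p=m(U)$ and $r=r(U)$. Take distinct $a,a'\in U'$ and let $e=(a-a')/\|a-a'\|$. The function

$$\chi(w,\zeta)=\prod_{z\in U,\ F(z)=w}(\zeta-e^*z),$$

with factors repeated according to multiplicity, is holomorphic for $\|w\|<\gamma$.

Let $z\in U'$. The function $\chi(\cdot,e^*z)$ is bounded by $r^p$ and vanishes at $F(z)$. The Schwarz lemma, on a complex line through $0$ and $F(z)$, gives

$$|\chi(0,e^*z)|\le r^p\gamma'/\gamma.$$

Replace the roots of the monic polynomial $\chi(0,\cdot)$ by their real parts. The resulting polynomial is bounded by $r^p\gamma'/\gamma$ on the interval $\{\operatorname{Re}e^*z:z\in U'\}$, whose length is at least $\|a-a'\|$. By Chebyshev's theorem, its supremum there is at least $(\|a-a'\|/4)^p$. □

**Theorem 3.3 (Gevrey class)** *For all fixed $n\ge1$, $s\ge1$, $\rho>0$ and $\sigma>0$,*

$$\sup_{\phi\in\mathcal G}\Lambda(\phi,\epsilon)\asymp\log^{sn}(1/\epsilon)\,\log\log(1/\epsilon).$$

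*Proof. Upper bound.* Consider an $\epsilon$-run. Since $|\phi|\le1$, the steps with $g_k\ge1/4$ have total length at most $8/\sigma$. Each other step has a *level* $\gamma_k\in\{1/2,1/4,\dots\}$, defined by

$$\gamma_k/4\le g_k<\gamma_k/2.$$

Then $\gamma_k>2\epsilon$, and $x_k$ lies in a cell of level $\gamma_k$, which we call the cell of the step. From now on all levels are powers of $1/2$.

Since the intervals $[\tau_{k+1},\tau_k]$ do not overlap, (2) has the following consequence.

> **(∗)** If some steps all have level at least $\gamma$ and their values $\tau_k$ lie in an interval $I$, then all but the last of them have total length at most $4|I|/(\sigma\gamma)$.

The last one has length at most $2\sqrt n$.

List the zeros of $F$ with multiplicity as $\omega_1,\dots,\omega_m$. Let $U_i(\gamma)$ be the cell of level $\gamma$ that contains $\omega_i$, with degree $m_i(\gamma)$ and diameter $r_i(\gamma)$. Both are nondecreasing in $\gamma$. For any nonnegative function $W$ of the cells,

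$$\sum_UW(U)=\sum_{i=1}^m\sum_\gamma\frac{W(U_i(\gamma))}{m_i(\gamma)}. \tag{7}$$

For fixed $i$, let *block $a$* be the set of levels with $2^a\le m_i(\gamma)<2^{a+1}$. There are at most $1+\log_2m$ blocks. If $\gamma'\le\gamma$ belong to block $a$, Lemma 3.2(ii) gives

$$\gamma/\gamma'\le\big(4r_i(\gamma)/r_i(\gamma')\big)^{2^{a+1}}. \tag{8}$$

Call a cell *large* if $r(U)>m^{-2}$, and *small* otherwise.

*Case (i): steps in large cells.* We first count the large cells. Suppose that $U_i$ is large at exactly $p$ levels of block $a$, running from $\gamma'$ to $\gamma$. By (8),

$$p\,2^{-a}\le5+2\log_2\big(r_i(\gamma)/r_i(\gamma')\big).$$

Summed over the blocks, the logarithms total at most $\log_2(Rm^2)$. By (7), there are at most $Cm\log m$ large cells.

Now consider a step whose cell is large and has level $\gamma$. Lemma 3.2(i) provides a zero $\omega_i$ in that cell with $|\tau_k-P(\omega_i)|\le R\gamma+\epsilon^2$. Let $M$ be the power of two in $[m,2m)$, and assign the step to the cell $U'=U_i(\gamma/M)$.

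By the same lemma, $\operatorname{diam}P(U')\le2R\gamma$. The steps assigned to one cell $U'$ therefore have a common level $\gamma$ and values in an interval of length $(4R+1)\gamma$. By (∗), their total length is at most $C$.

At most $Cm\log m$ of the cells $U'$ are large. If $U'$ is small, then $U_i(\gamma/M)$ is small while $U_i(\gamma)$ is large. For each $i$, this happens at no more than $\log_2M$ levels. Case (i) thus contributes at most $Cm\log m$.

*Case (ii): steps in small cells.* Put $\theta_p=m^{-2^p}$ for $p\ge1$. Let $q$ be the first index with $\theta_q\le\epsilon^2$, so that $q\le C\log L$. A small cell has *class $p<q$* if $\theta_p^2<r(U)\le\theta_p$, and *class $q$* if $r(U)\le\theta_q$.

Fix $i$, and consider the steps whose cell contains $\omega_i$ and has class $p$. Since $m\theta_p\le\theta_p^{1/2}$, Lemma 3.2(i) gives

$$|\tau_k-P(\omega_i)|\le2\theta_p^{1/2}\gamma_k+\epsilon^2.$$

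Among these steps, those whose level lies in a *window* $[\gamma,\theta_p^{-1/2}\gamma]$, with $\gamma\ge\epsilon$, have values in an interval of length $6\gamma$. By (∗), each window contributes at most $C$ to the length.

If $p=q$, one window covers the levels of all the steps. If $p<q$, then by (8) the levels of block $a$ at which $U_i$ has class $p$ span a ratio of at most

$$(4/\theta_p)^{2^{a+1}}\le\theta_p^{-2^{a+2}}.$$

They are covered by $2^{a+3}$ windows.

Apply (7) with $W(U)$ equal to the total length of the steps whose cell is $U$ when $U$ is small, and zero otherwise. In block $a$ the weight $1/m_i(\gamma)$ is at most $2^{-a}$. Each pair (block, class) thus contributes at most $C$ to the inner sum. Both block and class are monotone in $\gamma$, so at most $1+\log_2m+q$ pairs occur. Case (ii) contributes at most $Cm(\log m+\log L)$.

Since $m\asymp L^{sn}$, the upper bound follows.

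*Lower bound.* Let $u(t)=t-\sin(2\pi Jt)/(2\pi J)$, and set

$$\phi=\epsilon^{1/4}\Phi,\qquad\Phi(\xi)=u(\xi_1)^2+\sum_{i=2}^nJ^{1-i}u(\xi_i). \tag{9}$$

By (3), $\phi\in\mathcal G$. Fix $\lambda\in(0,1)$. Consider the critical points $(\pm j_1,j_2,\dots,j_n)/J$, where the $j_i$ are integers with $J/2\le j_1\le J$ and $0\le j_i\le\lambda J$ for $i\ge2$. They form at least $cJ^n$ mirror pairs.

The value of $\Phi$ on a pair is $j_1^2J^{-2}+\sum_{i\ge2}j_iJ^{-i}$. The sum over $i\ge2$ is a base-$J$ expansion lying in $[0,J^{-1}-J^{-n}]$, and consecutive values of $j_1^2J^{-2}$ differ by at least $1/J$. Different pairs therefore have values at least $J^{-n}$ apart.

Move one of these points a distance $a\le1/(4J)$ towards the hyperplane $\xi_1=0$. This lowers $\Phi$ by a depth $t\asymp J^2a^3$. At the new point $|\xi_1|\ge1/4$, the gradient is perpendicular to the hyperplane and points away from it, and

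$$\|\nabla\Phi\|\asymp J^2a^2\asymp(Jt)^{2/3}. \tag{10}$$

Visit the pairs in decreasing order of value. At each pair, visit the depths $t=\epsilon^{1/2},\epsilon^{1/4},\epsilon^{1/8},\dots$ as long as $t\le J^{-5n}$. Change the sign of $\xi_1$ at every step.

Within a pair, a step lowers $\Phi$ by $\sqrt t-t$. Between pairs, it lowers $\Phi$ by at least $J^{-n}-J^{-5n}$. Since $t\le J^{-5n}$, the ratio of either decrease to $(Jt)^{2/3}$ tends to infinity with $J$. By (10), condition (2) holds, and $\|\nabla\phi\|\ge c\epsilon^{1/4+1/3}\ge\epsilon$ at every iterate.

Each pair accounts for at least $c\log L$ steps, and each step has length at least $1/2$. The total length is at least $cJ^n\log L$. □

### 3.3 Discussion

#### 3.3.1 Convergence can fail backward in time

Reversing time and the sign of the cost preserves (1), so Łojasiewicz's theorem holds in both directions of time. Its discrete version does not.

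**Corollary 3.4** *In the setting of Theorem 3.1, the following are equivalent: (a) $\Gamma=0$; (b) every sequence $\{x_k\}_{k\le0}$ of noncritical points of $K$ that satisfies (2) converges as $k\to-\infty$.*

*Proof.* If $\Gamma=0$, all finite segments of the sequence obey one length bound. If $\Gamma>0$, run the recursion $X_j(t)\mapsto X_{1-j}(t^{b_j})$ backward. The resulting sequence accumulates at both $y_0$ and $y_1$. □

There is even a polynomial Mexican Hat in backward time. In the plane, let $\phi(x)=(\|x\|^2-1)^2(\|x\|^2-4)$. Choose $x_k$ just inside the unit circle with $\phi(x_k)=-t_k$, where $t_{k-1}=t_k^3$ and $t_0$ is small. Since $g_k\le C\sqrt{t_k}$, condition (2) holds whatever the polar angles are. With angles $\log(1+|k|)$, the steps tend to zero and the sequence accumulates at every point of the circle.

Reversing this sequence and the sign of $\phi$ shows that the convergence theorem of [AMA05] becomes false if $\nabla\phi(x_k)$ is replaced by $\nabla\phi(x_{k+1})$ in (2).

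#### 3.3.2 Individual Gevrey costs

For $s=1$, Theorem 3.1 shows that no single cost approaches the worst case of Theorem 3.3. For $s>1$, a single cost can.

**Proposition 3.5** *Let $s>1$ and $\rho=1$, and let $h(\epsilon)\to0$ as $\epsilon\to0$. There is $\phi\in\mathcal G$ such that $\Lambda(\phi,\epsilon)\ge h(\epsilon)L^{sn}\log L$ along a sequence $\epsilon\to0$.*

*Proof.* Choose disjoint cubes $a_j+2r_jQ\subset Q$, $j\ge1$. Let $\chi_j$ be a cutoff function of Gevrey order strictly between $1$ and $s$, supported in the $j$th cube and equal to one near $a_j+r_jQ$ [Rod93]. Then $|\partial^\alpha\chi_j|\le C_j2^{-|\alpha|}(|\alpha|!)^s$.

Let $\phi_j$ be the function (9) for the parameters $\rho=r_j/2$ and $\epsilon=\epsilon_j$. By (3) and the Leibniz rule, the function $\chi_j(x)\phi_j((x-a_j)/r_j)$ belongs to $2^{-j}\mathcal G$ if $\epsilon_j$ is small enough.

The rescaling preserves (2), increases gradient norms, and multiplies lengths by $r_j$. The rescaled run therefore has length at least $c_jL^{sn}\log L$ at $\epsilon=\epsilon_j$, where $c_j>0$ does not depend on $\epsilon_j$. Choose $\epsilon_j\to0$ so that also $h(\epsilon_j)\le c_j$, and sum over $j$. □

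## 4 Application to classical optimization schemes

### 4.1 Length of line-search iterations

Write $d_k=x_{k+1}-x_k$. The angle, Armijo and curvature conditions are

$$-\langle\nabla\phi(x_k),d_k\rangle\ge\delta g_k\ell_k,\qquad\tau_k-\tau_{k+1}\ge-c_1\langle\nabla\phi(x_k),d_k\rangle,\qquad\langle\nabla\phi(x_{k+1}),d_k\rangle\ge c_2\langle\nabla\phi(x_k),d_k\rangle,$$

where $0<c_1<c_2<1$. The last two are the weak Wolfe conditions. The first two imply (2) with $\sigma=c_1\delta$ [AMA05, Theorem 4.1], so the upper bounds of Section 3 apply. These conditions do not improve the Gevrey bound.

**Proposition 4.1** *For every $\delta<1$ and $0<c_1<c_2<1$, the order $L^{sn}\log L$ in Theorem 3.3 is attained by runs that satisfy all three conditions.*

*Proof.* Use the run constructed for (9) with $\sigma\ge1$, so that (2) implies the Armijo condition. Each step crosses $\xi_1=0$, with a displacement of at least $1/2$ in the direction of $-\nabla\phi(x_k)$. It moves every other coordinate by at most $\lambda$, so the angle condition holds for small $\lambda$. At the new point the directional derivative is positive, which gives the curvature condition. □

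The same mechanism works for the coercive polynomial $(x^2-1)^2(x^2-4)$ on $[-2,2]$, where $\Gamma=2/\log2$. Jumps between the inner flanks of its two maxima are steepest-descent steps, and they can be chosen to satisfy the weak Wolfe conditions. Their total length is $(2/\log2+o(1))\log L$.

Restricting the step length restores the order found for curves. That order also governs the number of iterations.

**Theorem 4.2** *Let $n\ge2$ and $\phi\in\mathcal G$. Let $x_0,\dots,x_N\in Q$ satisfy $g_k\ge\epsilon$ for $k<N$. Fix $\beta,\kappa>0$.*

*(i) If (2) holds and $\ell_k\le\beta g_k$ for all $k<N$, then $\sum_k\ell_k\le CL^{s(n-1)}$.*

*(ii) If $\tau_k-\tau_{k+1}\ge\kappa\epsilon g_k$ for all $k<N$, then $N\le C\epsilon^{-1}L^{s(n-1)}$.*

*(iii) The gradient method with any fixed step size $\alpha>0$ attains both orders on a suitable member of $\mathcal G$, depending on $\epsilon$.*

*Proof.* Define levels as in Section 3.2. By Lemma 2.2, the values $\tau_k$ of the steps of level $\gamma$ lie in the closed $\epsilon^2$-neighbourhood $E_\gamma$ of $\{\psi\le\gamma\}$. This set consists of at most $CD^n$ intervals. Summing over the levels $\gamma>2\epsilon$ gives

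$$\sum_\gamma\frac{|E_\gamma|}\gamma\le2\int_{\{\psi\le1\}}\frac{d\tau}\psi+CD^n\epsilon\le CD^{n-1}. \tag{11}$$

(i) Steps with $g_k\ge1/D$ have total length at most $2D/\sigma$. The others have level $\gamma\le4/D$. By (∗), those of level $\gamma$ have total length at most $4|E_\gamma|/(\sigma\gamma)+CD^n\beta\gamma$. Sum over $\gamma$ and use (11).

(ii) At most $8/(\kappa\epsilon)$ steps have $g_k\ge1/4$. At most $4|E_\gamma|/(\kappa\epsilon\gamma)+CD^n$ steps have level $\gamma$. There are at most $CL$ levels, so (11) gives $N\le CD^{n-1}/\epsilon+CD^nL$. The first term dominates.

(iii) Use the cost (4) and the starting point in the proof of Theorem 2.3. By (3), the gradient and Hessian are $O(\epsilon^{1/8})$ on $2Q$. So the steps are shorter than $1/2$, and $\phi$ decreases monotonically along each of them, by at least $\alpha g_k^2/2$ in all.

Stop at the first iterate with $\xi_1\le-1/2$. The argument for Theorem 2.3 applies to the polygonal path, which stays in $Q$ and has length at least $cJ^{n-1}$. The total decrease of $\phi$ is at most $2\epsilon J^{n-1}$, so $\sum\ell_k^2\le4\alpha\epsilon J^{n-1}$. By the Cauchy–Schwarz inequality,

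$$N\ge\frac{(\sum\ell_k)^2}{\sum\ell_k^2}\ge cJ^{n-1}/\epsilon.\qquad\square$$

The angle and weak Wolfe conditions give $\tau_k-\tau_{k+1}\ge cg_k^2$ [NW99, proof of Theorem 3.2]. Part (ii) therefore covers all such methods whose iterates stay in $Q$. It may be compared with the exponent $2$ in the classical bound $O(\epsilon^{-2})$, which is sharp without these restrictions [CGT10]. For one definable cost and small steps, Josz [Jos23] obtains $o(\epsilon^{-1})$. Part (iii) shows that for $n\ge2$ this cannot hold uniformly over $\mathcal G$, even when $s=1$.

### 4.2 Length of trust-region iterations

Consider Algorithm 4.2 of [AMA05], with trial steps $p_k$, radii $\Delta_k$ and model Hessians $B_k$. If the model decrease is at least a fixed multiple of $g_k\|p_k\|$, the iterates satisfy (2) [AMA05, Theorem 4.4], and the upper bounds of Section 3 apply. The iteration count needs only the usual Cauchy decrease.

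**Corollary 4.3** *Let $n\ge2$ and $\phi\in\mathcal G$. Suppose that all iterates and trial points lie in $Q$, that $\|B_k\|\le\beta$, and that each trial step achieves a fixed fraction of the Cauchy decrease. Then at most $C\epsilon^{-1}L^{s(n-1)}$ steps are accepted before $g_k<\epsilon$.*

*Proof.* The model decrease is at least $cg_k\min(\Delta_k,g_k/\beta)$, and the model error at the trial point is at most $C\|p_k\|^2$. The radius is reduced only when this error exceeds three quarters of the model decrease, which forces $\|p_k\|\ge cg_k$. The new radius is then $\|p_k\|/4$. Hence $\Delta_k\ge c\epsilon$ until the stopping test is met, and the accepted steps satisfy the hypothesis of Theorem 4.2(ii). □

## 5 Conclusion

The strong descent conditions reproduce Łojasiewicz's convergence theorem, but not its uniformity or its symmetry in time. For one analytic cost on a compact subanalytic set, the maximal length is $(\Gamma+o(1))\log\log(1/\epsilon)$. Over a bounded Gevrey class in fixed dimension $n\ge2$, the worst-case length of the iterates exceeds that of curves by a factor of order $\log^s(1/\epsilon)\log\log(1/\epsilon)$. This factor disappears when the steps are bounded by a multiple of the gradient norm.

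Our long-step examples show what the acceptance conditions allow. We have not shown that a particular line-search routine produces them, and we have not determined the worst case under the strong Wolfe conditions.
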